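# Sharp Rates and Sample Sizes for the Newton-Stein Method, Including Poisson Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton-Stein method fits a generalized linear model with $n$ observations and $p$ coefficients at cost $O(np+p^2)$ per iteration. Erdogdu's convergence theorem for sub-gaussian covariates requires $n^{0.2}/\log n\gtrsim p$, has a quadratic coefficient of order $p^{1.5}$, and excludes Poisson regression. For models with bounded curvature, we show that $n\gtrsim p$ suffices and that the quadratic coefficient is free of the dimension. We also determine the linear rate up to constants for every sub-gaussian design. We then extend the theorem to curvature that grows exponentially. For Poisson regression with Gaussian covariates and signal strength $r$, the method has a sharp threshold at $n=p\exp\{(1+o(1))r\sqrt{2\log p}\}$. Above the threshold it converges from the origin. Below it, the maximum likelihood estimator is an unstable fixed point.

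## 1 Introduction

When $n\gg p\gg1$, the expensive part of Newton's method for a generalized linear model (GLM) is forming the Hessian, at cost $O(np^2)$ per iteration. Erdogdu [3] proposed to replace the Hessian by a formula derived from Stein's lemma. The formula needs a single covariance estimate, computed from a sub-sample of size $m$, and two scalar averages per iteration.

His main result [3, Theorem 4.4] treats sub-gaussian covariates with spiked covariance and a cumulant generating function $\phi$ with bounded derivatives of orders two to five. If $n^{0.2}/\log n\gtrsim p$, then conditionally on a non-degeneracy event for the iterates, with high probability,

$$
\|\beta^{t+1}-\beta_*\|_2\le\tau_1\|\beta^t-\beta_*\|_2+\tau_2\|\beta^t-\beta_*\|_2^2, \tag{1.1}
$$

$$
\tau_1\asymp\mathfrak D+\sqrt{\frac{p}{\min\{m,\,n^{0.2}/\log n\}}},\qquad \tau_2\asymp p^{1.5}.
$$

Here $\beta_*$ is the maximum likelihood estimator (MLE), and $\mathfrak D$ is a distance from the covariate law to a Gaussian. The theorem thus asks for more than $p^5$ observations, and gives convergence only within distance about $p^{-1.5}$ of $\beta_*$. Relaxing the assumptions on $\phi$, which rule out Poisson regression, is left open in [3].

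We analyze the same iteration and prove the following.

- **Optimal sample size.** In the setting of [3], (1.1) holds for $n\ge m\gtrsim p$ with $\tau_1\lesssim\Delta+\sqrt{p/m}$ and $\tau_2\lesssim1$. Here $\Delta\lesssim\mathfrak D$ is the error of Stein's formula at a single point. Given accurate covariance estimates, six moments suffice.
- **Unbounded curvature.** The bound extends to exponentially growing $\phi$, with one extra term $(p/n)e^{O(\sqrt{\log n})}$ in $\tau_1$.
- **Convergence from the origin.** If the error of Stein's formula is small, a constant number of steps reaches the region of fast convergence. No projection, line search or conditioning on the iterates is needed.
- **Matching lower bounds.** For bounded curvature and $p\lesssim m\lesssim n$, the rate $\Delta+\sqrt{p/m}$ is exact for each sub-gaussian design. For Poisson regression, the extra term is necessary, and the constant in its exponent is sharp.

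Sections 2 and 3 describe the model and the algorithm. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the appendices.

### 1.1 Related work

The journal version of [3] adds global convergence under a line search. Sub-sampled and sketched Newton methods [5, 10, 11] are alternatives that resample the curvature at each step. Our results concern the Newton-Stein iteration and do not rank it against those methods.

The closest general tool is due to Mei, Bai and Montanari [9]. They prove uniform convergence of empirical Hessians at rate $\sqrt{p\log n/n}$ when $n\gtrsim p\log p$ and the quadratic forms of the Hessian are sub-exponential. Inserted into the argument of [3], this already removes the exponent $0.2$. For bounded curvature, we go further by removing the logarithm, weakening the tail assumption, and proving a matching lower bound. Sharp one-sided Hessian bounds for the logistic model appear in [2].

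Uniform convergence cannot handle Poisson regression. At $\beta=Rx_1/\|x_1\|_2$, the Hessian has norm at least $\|x_1\|_2^2e^{R\|x_1\|_2}/n$, and $\|x_1\|_2\approx\sqrt p$ for standard Gaussian covariates. Lerasle and Roche [7] study the statistical error of the Poisson MLE under Gaussian design, and also identify heavy tails as the obstacle.

Several of our techniques are borrowed. The leave-one-out analysis of trajectories follows the work of Ma, Wang, Chi and Chen [8] on gradient descent. Here the preconditioner also depends on the data and on the iterate. The truncation in Lemma B.1 follows [1]. The zero-bias coupling of [6], and the reduction to a scalar problem along the true coefficient vector, were used for GLMs in [4].

### 1.2 Notation

We write $|v|$ for the Euclidean norm, and $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms. For the covariance $\Sigma$, put

$$
\|v\|_\Sigma=|\Sigma^{1/2}v|,\qquad \|A\|_{\rm rel}=\|\Sigma^{-1/2}A\Sigma^{-1/2}\|,\qquad \mathcal B_R=\{\beta:\|\beta\|_\Sigma\le R\}.
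$$

Positive constants $c,C$ may change between occurrences. They depend only on $\phi$ and on the parameters $a,B,K,R,r,\eta$ below. They never depend on $n,m,p$ or $\Sigma$.

## 2 Generalized Linear Models

The covariates $x_1,\dots,x_n\in\mathbb R^p$ are i.i.d. copies of a centered vector $x$ with covariance $\Sigma\succ0$, and $n\ge p$. The MLE minimizes

$$
\ell(\beta)=\frac1n\sum_{i=1}^n\big[\phi(\langle x_i,\beta\rangle)-y_i\langle x_i,\beta\rangle\big],
$$

where $\phi\in C^5(\mathbb R)$ and $\phi''>0$. We say that the responses *follow the GLM with parameter $\beta_0$* if the pairs $(x_i,y_i)$ are i.i.d. and, given $x$, the response has density $e^{yz-\phi(z)}$ with respect to a fixed measure, where $z=\langle x,\beta_0\rangle$.

We call $x$ *sub-gaussian* if $\mathbb Ee^{\langle x,v\rangle}\le e^{K^2\|v\|_\Sigma^2/2}$ for all $v$. We work under one of two conditions.

- **(B) Bounded curvature.** $|\phi^{(j)}|\le B$ for $2\le j\le5$, and $\mathbb E\langle x,v\rangle^6\le K^6\|v\|_\Sigma^6$ for all $v$.
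- **(U) Unbounded curvature.** $|\phi^{(j)}(z)|\le Be^{a|z|}$ for $2\le j\le5$ and some $a>0$, and $x$ is sub-gaussian.

Linear and logistic regression have bounded curvature. Poisson regression, $\phi(z)=e^z$, with Gaussian covariates satisfies (U) with $a=B=K=1$.

## 3 Newton-Stein Method

Let $\mu_j(\beta)=\mathbb E\phi^{(j)}(\langle x,\beta\rangle)$, and let $\hat\mu_j(\beta)$ be the corresponding average over the $n$ observations. Define

$$
H(\beta)=\mathbb E\big[xx^T\phi''(\langle x,\beta\rangle)\big],\qquad G(\beta)=\mu_2(\beta)\Sigma+\mu_4(\beta)\Sigma\beta\beta^T\Sigma .
$$

For Gaussian covariates, $H=G$ [3, Lemma 3.1]. Given a symmetric estimate $\widetilde\Sigma$ of $\Sigma$, the method uses

$$
\widehat G(\beta)=\hat\mu_2(\beta)\widetilde\Sigma+\hat\mu_4(\beta)\widetilde\Sigma\beta\beta^T\widetilde\Sigma,\qquad N_\gamma(\beta)=\beta-\gamma\,\widehat G(\beta)^{-1}\nabla\ell(\beta).
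$$

Once $\widetilde\Sigma^{-1}$ is known, the Sherman–Morrison formula evaluates $N_\gamma$ in $O(np+p^2)$ operations. The basic estimate is $\widehat\Sigma_S=m^{-1}\sum_{i\in S}x_ix_i^T$, where $S\subset[n]$ has size $m$ and is chosen independently of the data.

> **Algorithm 1** (the iteration of [3], started at the origin).
> **Input:** $\widetilde\Sigma$, an initial step size $\gamma_0\in(0,1]$, and an integer $t_0$.
> 1. Set $\beta^0=0$.
> 2. For $t<t_0$, set $\beta^{t+1}=N_{\gamma_0}(\beta^t)$.
> 3. For $t\ge t_0$, set $\beta^{t+1}=N_1(\beta^t)$.

We measure the error of Stein's formula by

$$
\Delta(\beta)=\|H(\beta)-G(\beta)\|_{\rm rel},\qquad \bar\Delta=\sup_{0\le s\le1}\Delta(s\beta_0).
$$

On the parameter ball used in [3], $\Delta\le\|\Sigma^{-1}\|\mathfrak D$ [3, Lemma D.2]. The pointwise error can be much smaller than $\mathfrak D$.

**Lemma 3.1.** *Assume (B) or (U). If $\Sigma^{-1/2}x$ has independent coordinates, then $\Delta(\beta)\le C\|\Sigma^{1/2}\beta\|_\infty$ on $\mathcal B_R$.*

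For example, take logistic regression with independent random signs as covariates. Then $\Delta(se_1)=s^2|\phi^{(4)}(s)|$, so $\mathfrak D$ stays bounded away from zero as $p$ grows. In contrast, $\bar\Delta=O(p^{-1/2})$ when the entries of $\beta_0$ are $O(p^{-1/2})$.

## 4 Theoretical results

### 4.1 Preliminaries

Define the covariance error

$$
\varepsilon=\|\widetilde\Sigma-\Sigma\|_{\rm rel}+\|\widehat\Sigma_{[n]}-\Sigma\|_{\rm rel}+\sqrt{p/n}.
$$

For sub-gaussian covariates and $m\ge p$, with probability at least $1-2e^{-p}$ [12, Theorem 5.39],

$$
\|\widehat\Sigma_S-\Sigma\|_{\rm rel}\le C\sqrt{p/m}. \tag{4.1}
$$

For log-concave covariates, (4.1) holds with probability at least $1-2e^{-c\sqrt p}$ [1]. In both cases, $\widetilde\Sigma=\widehat\Sigma_S$ gives $\varepsilon\le C\sqrt{p/m}$.

**Definition.** Algorithm 1 *converges compositely at rate $\tau$* if $\ell$ has a unique minimizer $\beta_*$, all iterates are well defined, and the errors $e_t=\|\beta^t-\beta_*\|_\Sigma$ satisfy

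$$
e_{t+1}\le C\tau e_t+Ce_t^2\le e_t/2\qquad(t\ge t_0). \tag{4.2}
$$

For $\tau\le c$, this implies (see Appendix C) that any tolerance $\mathrm{tol}\in(0,1)$ is reached within

$$
t_0+C+\log_2\log(1/\tau)+\frac{2\log(1/\mathrm{tol})}{\log(1/\tau)} \tag{4.3}
$$

iterations. The last two terms come from the quadratic and linear phases.

### 4.2 Bounded curvature

The first result is a per-step bound that needs no model for the responses.

**Theorem 4.1.** *Assume (B) and fix $R>0$. With probability at least $1-Ce^{-p}$, the following holds for all responses and all $\xi\in(0,1]$ with $\varepsilon\le c\xi$. If $\beta,\beta_*\in\mathcal B_R$, $\nabla\ell(\beta_*)=0$, and*

$$
\big|\mu_2(\beta)+\mu_4(\beta)\|\beta\|_\Sigma^2\big|\ge\xi, \tag{4.4}
$$

*then*

$$
\|N_1(\beta)-\beta_*\|_\Sigma\le\frac C\xi\big(\Delta(\beta_*)+\varepsilon\big)\|\beta-\beta_*\|_\Sigma+\frac C\xi\|\beta-\beta_*\|_\Sigma^2 .
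$$

*Condition (4.4) holds automatically, with $\xi$ a constant, whenever $\Delta(\beta_*)+\|\beta-\beta_*\|_\Sigma\le c$.*

To compare with [3], note that (4.4) and the location of $\beta_*$ make up the event conditioned on there. The constants in [3] may depend on the probability of that event and on the spectrum of $\Sigma$, so we may pass to Euclidean norms. The projection used in [3] cannot increase the distance to $\beta_*$. In the spiked model, Weyl's inequality bounds the error of the eigenvalue-thresholded estimator by $3\|\widehat\Sigma_S-\Sigma\|$. Hence, under the hypotheses of [3], (1.1) holds for $n\ge m\gtrsim p$ with

$$
\tau_1\lesssim\Delta(\beta_*)+\sqrt{p/m},\qquad\tau_2\lesssim1 .
$$

When the model is well specified, the conditions on the iterates and on $\beta_*$ can be dropped.

**Corollary 4.2.** *Assume (B), and let the responses follow the GLM with $\|\beta_0\|_\Sigma\le r$. Put $\tau=\Delta(\beta_0)+\varepsilon$. There are constants $\gamma_0,t_0$ such that, with probability at least $1-C/p$, Algorithm 1 converges compositely at rate $\tau$ provided that $\bar\Delta+\tau\le c$. For logistic regression one may take $\gamma_0=1$.*

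### 4.3 Unbounded curvature

For $r>0$ and $\eta\in(0,1)$, put

$$
\omega_\pm=\frac pn\exp\Big\{(1\pm\eta)\,aKr\sqrt{2\log n}\Big\}.
$$

These quantities describe the contribution of the heaviest single observation to the Hessian.

**Theorem 4.3.** *Assume (U), and let the responses follow the GLM with $\|\beta_0\|_\Sigma\le r$. Fix $\eta\in(0,1)$, take $\widetilde\Sigma=\widehat\Sigma_S$, and put*

$$
\tau=\Delta(\beta_0)+\sqrt{p/m}+\omega_+ .
$$

*There are constants $\gamma_0,t_0$ such that, if $\bar\Delta+\tau\le c$, then Algorithm 1 converges compositely at rate $\tau$ with probability at least $1-C/p-Cn^{-\eta/5}$.*

Thus $n=p^{1+o(1)}$ observations and a sub-sample of size $O(p)$ suffice for Poisson regression. The quadratic coefficient is still a constant.

### 4.4 Lower bounds

The derivative of $N_1$ at $\beta_*$ is $I-\widehat G(\beta_*)^{-1}\nabla^2\ell(\beta_*)$. Let $\rho_*$ be its spectral radius, with $\rho_*=\infty$ if $\widehat G(\beta_*)$ is singular. Any bound of the form (1.1) that holds throughout a neighborhood of $\beta_*$, in any norm, must have $\tau_1\ge\rho_*$.

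**Theorem 4.4.** *Let $\widetilde\Sigma=\widehat\Sigma_S$, and let the responses follow the GLM with parameter $\beta_0$.*

*(i) Assume (B), with $x$ sub-gaussian and $\|\beta_0\|_\Sigma\le r$. If $Cp\le m\le n/C$, then with probability at least $1-C/p$ the MLE exists and*

$$
c\big(\Delta(\beta_0)+\sqrt{p/m}\big)\le\min\{\rho_*,1\}\le C\big(\Delta(\beta_0)+\sqrt{p/m}\big).
$$

*(ii) Consider Poisson regression with Gaussian covariates and $\|\beta_0\|_\Sigma=r$. If $Cp\le m\le n$, then with probability tending to one as $p\to\infty$, the MLE exists and*

$$
\rho_*\ge c\,\omega_--C\sqrt{p/m}.
$$

**Corollary 4.5.** *In the setting of Theorem 4.4(ii), fix $\eta\in(0,1)$ and let $p\to\infty$.*

- *If $n\ge p\exp\{(1+\eta)r\sqrt{2\log p}\}$, then Algorithm 1, with suitable constants $\gamma_0,t_0$, converges geometrically to the MLE with probability tending to one.*
- *If $n\le p\exp\{(1-\eta)r\sqrt{2\log p}\}$, then $\rho_*\to\infty$ in probability.*

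*Proof.* Here $\Delta\equiv0$. At either boundary, $\sqrt{\log n}=\sqrt{\log p}+O(1)$, and $\omega_\pm$ decrease in $n$ for large $n$. With $\eta/2$ in place of $\eta$, we therefore have $\omega_+\to0$ in the first case and $\omega_-\to\infty$ in the second. Apply Theorems 4.3 and 4.4(ii). ∎

### 4.5 Algorithm parameters

- **Sub-sample size.** A linear factor $\tau$ requires $m$ of order $p/\tau^2$. Increasing $m$ stops improving the bounds once $\sqrt{p/m}$ falls below the other terms.
- **Rank.** No spiked structure or eigenvalue thresholding is needed.
- **Step size.** Unit steps suffice throughout for logistic regression. In general, only a constant number of initial steps need damping.

## 5 Discussion

The linear rate of the Newton-Stein method is governed by the error of Stein's formula at the target, the covariance error, and the heaviest observation. The last matters only when the curvature is unbounded. It creates a range of sample sizes in which the Poisson MLE is consistent but the iteration is unstable at it.

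Our constants depend on the signal strength $r$, and we have not optimized that dependence. Theorem 4.3 covers the plain sub-sampled covariance, but not its thresholded version. It also remains open to locate the Poisson threshold up to a constant factor in $n$.

## References

1. R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Sharp bounds on the rate of convergence of the empirical covariance matrix. arXiv:1012.0294.
2. H. Chardon, M. Lerasle, J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
3. M. A. Erdogdu. Newton-Stein method: an optimization method for GLMs via Stein's lemma. arXiv:1511.08895. Journal version: *J. Mach. Learn. Res.* 17, 2016. Numbering refers to the arXiv version.
4. M. A. Erdogdu, M. Bayati, L. H. Dicker. Scalable approximations for generalized linear problems. arXiv:1611.06686.
5. M. A. Erdogdu, A. Montanari. Convergence rates of sub-sampled Newton methods. *NeurIPS*, 2015.
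6. L. Goldstein, G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7, 1997.
7. M. Lerasle, A. Roche. Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757.
8. C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.* 20, 2020.
9. S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46, 2018.
10. M. Pilanci, M. J. Wainwright. Newton sketch: a near linear-time optimization algorithm with linear-quadratic convergence. *SIAM J. Optim.* 27, 2017.
11. F. Roosta-Khorasani, M. W. Mahoney. Sub-sampled Newton methods. *Math. Program.* 174, 2019.
12. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

## A Population bounds and proof of Lemma 3.1

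The iteration is equivariant under the change of variables

$$
x\mapsto\Sigma^{-1/2}x,\qquad\beta\mapsto\Sigma^{1/2}\beta,\qquad\widetilde\Sigma\mapsto\Sigma^{-1/2}\widetilde\Sigma\Sigma^{-1/2}.
$$

We therefore take $\Sigma=I$ in all proofs. We condition on $S$, write $\alpha=p/n$, and set $a=0$ under (B). Empirical and population means are denoted by $P_n$ and $P$.

On $\mathcal B_R$, the functions $\mu_2,\mu_4,G,H$ and $\Delta$ are bounded by $C$ and are $C$-Lipschitz. For instance, for unit vectors $v,v'$, the derivative of $v^TH(\beta)v$ in direction $v'$ is at most

$$
B\,\mathbb E\big[\langle x,v\rangle^2|\langle x,v'\rangle|e^{a|\langle x,\beta\rangle|}\big]\le C
$$

in absolute value, by Hölder's inequality.

For a large enough constant $M\ge2R$, the Cauchy–Schwarz and Chebyshev inequalities give $\mathbb E[\langle x,v\rangle^2;\,|\langle x,\beta\rangle|>M]\le1/2$ and $\mathbb P(|\langle x,\beta\rangle|>M)\le1/2$. Since $\phi''$ has a positive minimum on $[-M,M]$, there are constants $0<\lambda\le1\le\Lambda$ with

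$$
\lambda I\preceq H(\beta)\preceq\Lambda I,\qquad\mu_2(\beta)\ge\lambda\qquad(\beta\in\mathcal B_R). \tag{A.1}
$$

Under (U), suppose that $|g(z)|\le Ce^{a|z|}1\{|z|>L\}$. Cauchy–Schwarz and the sub-gaussian tail bound give, on $\mathcal B_R$,

$$
\|Pxx^Tg(\langle x,\beta\rangle)\|+|Pg(\langle x,\beta\rangle)|\le Ce^{-L^2/(4K^2R^2)}. \tag{A.2}
$$

*Proof of Lemma 3.1.* In this proof, subscripts denote coordinates. Let $F=H(\beta)-G(\beta)$ and $V=\langle x,\beta\rangle$. By independence and the mean value theorem,

$$
F_{jj}=\mathbb E\big[(x_j^2-1)\big(\phi''(V)-\phi''(V-\beta_jx_j)\big)\big]-\mu_4\beta_j^2=O(|\beta_j|).
$$

Let $x_j^*$ have the zero-bias law of $x_j$, defined by $\mathbb E[x_jg(x_j)]=\mathbb Eg'(x_j^*)$ [6]. Take these variables independent of each other and of $x$. The defining identity gives $\mathbb E|x_j^*|=\mathbb E|x_j|^3/2$. Under (U) it also gives $\mathbb Ee^{s|x_j^*|}\le\mathbb E[x_j^2e^{s|x_j|}]$ for $s>0$.

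For $j\ne k$, let $V^{jk}$ be $V$ with $x_j,x_k$ replaced by $x_j^*,x_k^*$. Applying the identity twice,

$$
F_{jk}=\beta_j\beta_k\,\mathbb E\big[\phi^{(4)}(V^{jk})-\phi^{(4)}(V)\big].
$$

The mean value theorem and the moment bounds just stated give $|F_{jk}|\le C\|\beta\|_\infty|\beta_j||\beta_k|$. So the diagonal and off-diagonal parts of $F$ both have norm at most $C\|\beta\|_\infty$. ∎

## B Preliminary concentration inequalities

For $L\ge0$, put $w(z)=e^{a\min\{|z|,L\}}$ and $W=e^{aL}$. Under (B), both equal one. Let $\varepsilon_n=\|\widehat\Sigma_{[n]}-I\|$.

**Lemma B.1.** *Let $f$ be Lipschitz, with $|f|\le Cw$ and $|f'|\le Cw$ almost everywhere. Put*

$$
Z_f=\sup_{\beta\in\mathcal B_R}\Big\{\big\|(P_n-P)xx^Tf(\langle x,\beta\rangle)\big\|+\big|(P_n-P)f(\langle x,\beta\rangle)\big|\Big\}.
$$

*With probability at least $1-Ce^{-p}$, and with constants independent of $L$,*

$$
Z_f\le\begin{cases}C(\sqrt\alpha+\varepsilon_n)&\text{under (B)},\\ C\big(\sqrt\alpha+W\alpha\log^3(e/\alpha)\big)&\text{under (U)}.\end{cases}
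$$

*Proof. The truncated process.* Fix $T\ge1$ and let $q(u)=\min\{u^2,T\}$. For $\vartheta=(v,\beta)\in S^{p-1}\times\mathcal B_R$, write $u=\langle x,v\rangle$, $z=\langle x,\beta\rangle$ and $h_\vartheta=q(u)f(z)$. Then $|h_\vartheta|\le CWT$ and $\|h_\vartheta\|_{L^2}\le C$. We also have

$$
|h_\vartheta-h_{\vartheta'}|\le C\big(w(z)+w(z')\big)\big\{(|u|+|u'|)|u-u'|+u^2|z-z'|\big\},
$$

$$
|h_\vartheta-h_{\vartheta'}|\le CWT\big(|u-u'|+|z-z'|\big).
$$

By Hölder's inequality, these imply respectively

$$
\|h_\vartheta-h_{\vartheta'}\|_{L^2}\le C|\vartheta-\vartheta'|,\qquad (P_n+P)|h_\vartheta-h_{\vartheta'}|\le CWT(1+\varepsilon_n)|\vartheta-\vartheta'|. \tag{B.1}
$$

For $0\le j\le\lceil\log_2(1/\alpha)\rceil$, take a $2^{-j}$-net $\Theta_j$ of the index set with $\log|\Theta_j|\le Cp(j+1)$. Bernstein's inequality and a union bound give the following, outside probability $C\sum_je^{-p(j+1)}$. On $\Theta_0$, we have $|(P_n-P)h_\vartheta|\le C(\sqrt\alpha+WT\alpha)$. For all $\vartheta\in\Theta_j$ and $\vartheta'\in\Theta_{j-1}$ within distance $3\cdot2^{-j}$,

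$$
|(P_n-P)(h_\vartheta-h_{\vartheta'})|\le C\big(2^{-j}\sqrt{\alpha(j+1)}+WT\alpha(j+1)\big).
$$

Sum along the successive net approximations of $\vartheta$, and bound the remainder by the second part of (B.1). This gives

$$
\sup_\vartheta|(P_n-P)h_\vartheta|\le C\Big\{\sqrt\alpha+WT\alpha\big(\log^2(e/\alpha)+\varepsilon_n\big)\Big\}. \tag{B.2}
$$

The same argument applies with $q\equiv1$, which handles the scalar part of $Z_f$, and with $f\equiv1$. Removing the truncation costs at most $CW\sup_v(P_n+P)(u^2-T)_+$.

*The excess under (B).* Take $T=\alpha^{-1/4}$. Then (B.2) is at most $C(\sqrt\alpha+\varepsilon_n)$, and $P(u^2-T)_+\le Pu^6/T^2\le C\sqrt\alpha$. Since $(u^2-T)_+=u^2-q(u)$,

$$
P_n(u^2-T)_+\le P(u^2-T)_++\varepsilon_n+|(P_n-P)q(u)|\le C(\sqrt\alpha+\varepsilon_n).
$$

*The excess under (U).* Take $T=C_1\log(e/\alpha)$ with $C_1$ large, so that $P(u^2-T)_+\le C\alpha$. For a fixed unit vector $v$ and a fixed set $J\subset[n]$ of size $p$,

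$$
\mathbb P\Big(\sum_{i\in J}\langle x_i,v\rangle^2>s\Big)\le2^pe^{-cs}.
$$

Take a union bound over the at most $(e/\alpha)^p$ such sets and a $1/4$-net of the sphere of size at most $9^p$. Outside probability $e^{-p}$, we get $\sum_{i\in J}\langle x_i,v\rangle^2\le Tp$ for all $J$ and all unit $v$.

For each $v$, fewer than $p$ indices then have $\langle x_i,v\rangle^2>T$, and hence $P_n(u^2-T)_+\le T\alpha$. Finally, $\varepsilon_n\le C$ by (4.1). Combining these bounds with (B.2) proves the claim. ∎

**Lemma B.2.** *Let $\zeta_i$ be i.i.d. centered vectors in $\mathbb R^p$ with $\|\mathbb E\zeta\zeta^T\|\le C$ and $\mathbb E|\zeta|^4\le Cp^2$. With probability at least $1-C/p$,*

$$
|P_n\zeta|\le C\sqrt\alpha,\qquad\max_i|\zeta_i|/n\le\sqrt\alpha .
$$

*In particular, under (B) or (U), if the responses follow the GLM with $|\beta_0|\le r$, then $|\nabla\ell(\beta_0)|\le C\sqrt\alpha$ with this probability.*

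*Proof.* The variable $|\sum_i\zeta_i|^2$ has mean at most $Cnp$. Its variance is

$$
n\operatorname{Var}|\zeta|^2+2n(n-1)\|\mathbb E\zeta\zeta^T\|_F^2\le C(np^2+n^2p).
$$

Chebyshev's inequality gives the first bound. The second follows from the fourth moment and a union bound.

For the last claim, take $\zeta=(\phi'(\langle x,\beta_0\rangle)-y)x$. The conditional central moments of $y$ of orders two and four are $\phi''$ and $\phi^{(4)}+3(\phi'')^2$, so Hölder's inequality verifies the hypotheses. ∎

## C Main lemmas

The results of this appendix are deterministic. They apply to any convex $C^2$ function $\ell$ and any continuous symmetric matrix field $\widehat G$. Call the pair *$\delta$-accurate* if

$$
\|\nabla^2\ell-H\|\le\delta\quad\text{and}\quad\|\widehat G-G\|\le\delta\qquad\text{on }\mathcal B_R .
$$

**Lemma C.1.** *Let the pair be $\delta$-accurate with $\delta\le c$, and let $\beta_*\in\mathcal B_R$ be stationary.*

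*(i) If $\beta\in\mathcal B_R$ satisfies (4.4) with $\xi\le1$, and $\delta\le c\xi$, then*

$$
|N_1(\beta)-\beta_*|\le\frac C\xi\big(\Delta(\beta_*)+\delta+|\beta-\beta_*|\big)|\beta-\beta_*|.
$$

*If $\Delta(\beta_*)+|\beta-\beta_*|\le c$, then (4.4) holds with $\xi=\lambda/2$, and $\widehat G(\beta)\succeq\lambda I/2$.*

*(ii) With $D=\|\widehat G(\beta_*)-\nabla^2\ell(\beta_*)\|$, we have $cD\le\min\{\rho_*,1\}\le CD$.*

*Proof.* (i) The eigenvalues of $G(\beta)$ are $\mu_2\ge\lambda$ and $\mu_2+\mu_4|\beta|^2$. Hence $\|\widehat G(\beta)^{-1}\|\le C/\xi$. Let $H_{\rm av}$ be the average of $\nabla^2\ell$ over the segment from $\beta_*$ to $\beta$. Then

$$
N_1(\beta)-\beta_*=\widehat G(\beta)^{-1}\big(\widehat G(\beta)-H_{\rm av}\big)(\beta-\beta_*).
$$

The Lipschitz bounds for $G$ and $H$ give $\|\widehat G(\beta)-H_{\rm av}\|\le2\delta+\Delta(\beta_*)+C|\beta-\beta_*|$. The last claim follows from $G(\beta)\succeq(\lambda-\Delta(\beta_*)-C|\beta-\beta_*|)I$.

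(ii) The eigenvalues of $H_*=\nabla^2\ell(\beta_*)$ lie in $[\lambda/2,2\Lambda]$. Let $\nu_j$ be the eigenvalues of $H_*^{-1/2}\widehat G(\beta_*)H_*^{-1/2}$, and put $d=\max_j|\nu_j-1|$. Then $d\asymp D\le C$ and $\rho_*=\max_j|1-1/\nu_j|$. It follows that $d/(1+d)\le\min\{\rho_*,1\}\le2d$. ∎

**Lemma C.2.** *Let $|\beta_0|\le r<R$. Suppose that $\nabla^2\ell\succeq\lambda I/2$ on $\mathcal B_R$ and $|\nabla\ell(\beta_0)|\le c$. Then $\ell$ has a unique minimizer, and $|\beta_*-\beta_0|\le4|\nabla\ell(\beta_0)|/\lambda$.*

*Proof.* For $|v|\le R-r$,

$$
\ell(\beta_0+v)-\ell(\beta_0)\ge-|\nabla\ell(\beta_0)||v|+\lambda|v|^2/4.
$$

This is positive beyond the stated radius. Convexity gives existence, and strict convexity on $\mathcal B_R$ gives uniqueness. ∎

**Lemma C.3.** *Let $|\beta_0|\le r<R$, and fix a sufficiently small constant $e_\circ>0$. There are constants $\gamma_0,t_0,c$, the last two depending on $e_\circ$, with the following property. Suppose that the pair is $\delta$-accurate and*

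$$
|\nabla\ell(\beta_0)|\le\delta\le C\tau,\qquad\Delta(\beta_0)\le\tau,\qquad\bar\Delta+\tau\le c.
$$

*Then Algorithm 1 converges compositely at rate $\tau$. Its iterates satisfy $\beta^t\in\mathcal B_R$ and $\widehat G(\beta^t)\succeq\lambda I/2$ for all $t$, and $e_t\le e_\circ2^{t_0-t}$ for $t\ge t_0$. For logistic regression, $\gamma_0=1$ is allowed.*

*Proof.* Lemma C.2 gives $|\beta_*-\beta_0|\le C\delta$, so $\Delta(\beta_*)\le C\tau$. Write $\beta_0=r_0\theta$ with $|\theta|=1$ and $r_0\ge0$, and let $k(s)=\theta^TH(s\theta)\theta\in[\lambda,\Lambda]$. Since $G(s\theta)\theta$ is parallel to $\theta$,

$$
|H(s\theta)\theta-k(s)\theta|\le\bar\Delta\qquad(0\le s\le r_0). \tag{C.1}
$$

Take $\gamma_0=\lambda/\Lambda$ and define the scalar sequence

$$
s_0=0,\qquad s_{t+1}=s_t+\frac{\gamma_0}{k(s_t)}\int_{s_t}^{r_0}k(s)\,ds .
$$

Then $0\le r_0-s_{t+1}\le(1-\lambda^2/\Lambda^2)(r_0-s_t)$. For logistic regression, $\phi''(z)$ decreases in $|z|$, so $k$ is nonincreasing and these inequalities also hold with $\gamma_0=1$. Choose a constant $t_0$ such that $r_0-s_{t_0}\le e_\circ/2$.

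Let $d_t=|\beta^t-s_t\theta|+\bar\Delta+\delta$. As long as $d_t$ is below a small constant, we have $\beta^t\in\mathcal B_R$ and $\|\widehat G(\beta^t)-H(s_t\theta)\|\le Cd_t\le\lambda/2$. By (C.1), and by integrating the Hessian from $\beta_0$ to $s_t\theta$ and then to $\beta^t$,

$$
\widehat G(\beta^t)^{-1}\theta=\frac{\theta}{k(s_t)}+O(d_t),\qquad\nabla\ell(\beta^t)=-\theta\int_{s_t}^{r_0}k(s)\,ds+O(d_t).
$$

Hence $d_{t+1}\le Cd_t$ for $t<t_0$. If $\bar\Delta+\tau$ is small enough, this induction runs up to time $t_0$ and gives $e_{t_0}\le e_\circ$.

For small $e_\circ$, Lemma C.1(i) now applies at every later step. It gives (4.2) and keeps the iterates in $\mathcal B_R$. ∎

*Proof of (4.3).* Let $C_1\ge1$ be the constant in (4.2). Put $u_t=2C_1e_t$ and $\tau'=2C_1\tau$, so that $\tau'\le\sqrt\tau\le1/2$ for small $\tau$. Then (4.2) gives $u_{t_0+1}\le1/2$ and $u_{t+1}\le u_t\max\{u_t,\tau'\}$.

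So $u_t\le\tau'$ after at most $\lceil\log_2\log_2(1/\tau')\rceil$ further steps. Every later step multiplies $u_t$ by at most $\sqrt\tau$. ∎

## D Proofs of the main theorems

### D.1 Bounded curvature

*Proof of Theorem 4.1 and Corollary 4.2.* Apply Lemma B.1 to $\phi''$ and $\phi^{(4)}$. The resulting event depends only on the covariates. On it, $(\ell,\widehat G)$ is $C\varepsilon$-accurate whenever $\varepsilon\le1$. Lemma C.1(i) gives the theorem. For the corollary, take $R=2r$ and apply Lemmas B.2 and C.3. ∎

### D.2 Unbounded curvature

*Proof of Theorem 4.3.* We analyze a problem with clipped curvature, and then show that its trajectory never reaches the clipping level.

**Step 1: the clipped problems.** Set

$$
\kappa=1+\eta/5,\qquad R=\kappa r,\qquad L_0=\kappa KR\sqrt{2\log n},\qquad L=\kappa L_0,\qquad W=e^{aL}.
$$

Since $\kappa^3<1+\eta$,

$$
W\alpha\log^3(en)\le C\omega_+ . \tag{D.1}
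$$

For $j=2,4$, let $f_j(z)=\phi^{(j)}(\max\{-L,\min\{z,L\}\})$. Let $\bar\phi$ agree with $\phi$ on $[-L,L]$ and satisfy $\bar\phi''=f_2$. Define $\bar\ell,\bar\mu_j,\bar G,\bar N_\gamma$ as in Sections 2 and 3, using $\bar\phi$ in the loss and $f_j$ in the sample averages.

For each $i$, define $\bar\ell_i$ and $\bar G_i$ by deleting observation $i$ from every sum, including $\widehat\Sigma_S$. The factors $1/n$ and $1/m$ are kept. Let $b^t$ and $b_i^t$ be the trajectories of Algorithm 1 for $(\bar\ell,\bar G)$ and $(\bar\ell_i,\bar G_i)$.

**Step 2: all these problems are accurate.** Let $\Omega$ be the event on which (4.1) holds, Lemma B.1 holds for $f_2,f_4$ and $w$, Lemma B.2 bounds $\nabla\ell(\beta_0)$, and for all $i$,

$$
|\langle x_i,\beta_0\rangle|\le L_0,\qquad|y_i|\le CW,\qquad|x_i|^2\le Cp\log(en),\qquad1_{i\in S}\frac{|x_i|^2}m\le C\sqrt{p/m}. \tag{D.2}
$$

We check the probabilities in (D.2).

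- The first bound fails with probability at most $2n^{1-\kappa^2}$.
- For $|z|\le L$ we have $|\phi'(z)|\le CW$. Given $\langle x,\beta_0\rangle=z$, the logarithm of $\mathbb Ee^{\pm(y-\phi'(z))}$ equals $\phi(z\pm1)-\phi(z)\mp\phi'(z)\le CW$. Since $\log n\le CW$, Markov's inequality gives the second bound outside further probability $2/n$.
- The last two bounds follow from $\mathbb P(|x|^2>C(p+s))\le e^{-s}$, with $s=p+\log n$ and $s=p+\log m$.

Thus $\mathbb P(\Omega^c)\le C/p+Cn^{-\eta/5}$.

Work on $\Omega$, and let $\delta=C(\sqrt{p/m}+\omega_+)$. By (A.2), clipping changes the population quantities by at most $Cn^{-1/2}$. Lemma B.1 and (D.1) then show that $(\bar\ell,\bar G)$ is $\delta$-accurate. Also $|\nabla\bar\ell(\beta_0)|=|\nabla\ell(\beta_0)|\le\delta$.

Deleting observation $i$ changes the Hessian, the scalar averages, the covariance estimate and the gradient at $\beta_0$ by at most

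$$
CW|x_i|^2/n,\qquad CW/n,\qquad1_{i\in S}|x_i|^2/m,\qquad CW|x_i|/n,
$$

respectively. Each is $O(\delta)$ by (D.1) and (D.2). After enlarging the constant in $\delta$, Lemma C.3 applies to all $n+1$ clipped problems. Its constant $e_\circ$ is chosen in Step 4.

**Step 3: the deleted trajectories have small predictors.** Set $b_i^t=0$ from the first time it is undefined or leaves $\mathcal B_R$. This does not occur on $\Omega$. The vector $b_i^t$ is independent of $x_i$, so

$$
\mathbb P\big(|\langle x_i,b_i^t\rangle|>L_0\big)\le2n^{-\kappa^2}.
$$

A union bound over $i\le n$ and $t\le t_1=t_0+\lceil\log_2n\rceil$ costs at most $Cn^{1-\kappa^2}\log n\le Cn^{-\eta/5}$.

For $t>t_1$, Lemma C.3 gives $|b_i^t-b_i^{t_1}|\le2/n$ on $\Omega$. By (D.2), $2|x_i|/n\le(L-L_0)/2$ when $\tau\le c$. We may therefore also assume that

$$
|\langle x_i,b_i^t\rangle|\le(L+L_0)/2\qquad\text{for all }i,t. \tag{D.3}
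$$

**Step 4: stability of the clipped iteration.** Lemma B.1 for $w$, together with $|u|\le1+u^2$, gives

$$
\sup_{|v|=1,\ \beta\in\mathcal B_R}P_n\big[|\langle x,v\rangle|\,w(\langle x,\beta\rangle)\big]\le C.
$$

Hence $\bar\mu_2$, $\bar\mu_4$ and $\bar G$ are $C$-Lipschitz on $\mathcal B_R$.

Put $b=b^t$ and $b'=b_i^t$, and let $\gamma$ be the step size at time $t$. Lemma C.3 and $\|\bar G-\bar G_i\|\le2\delta$ give $\|\bar G^{-1}\|\le4/\lambda$ at both points. With $H_{\rm av}$ the average of $\nabla^2\bar\ell$ between them,

$$
\bar N_\gamma(b)-\bar N_\gamma(b')=\bar G(b)^{-1}\big(\bar G(b)-\gamma H_{\rm av}\big)(b-b')+\gamma\big(\bar G(b')^{-1}-\bar G(b)^{-1}\big)\nabla\bar\ell(b').
$$

This always has norm at most $C|b-b'|$.

For $t\ge t_0$, we have $\gamma=1$, and both points lie within $2e_\circ$ of $\beta_0$. Then $\|\bar G(b)-H_{\rm av}\|$ and $|\nabla\bar\ell(b')|$ are at most $C(\tau+e_\circ)$, with $C$ independent of $e_\circ$. Choose $e_\circ$, and then the bound on $\tau$, small enough that

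$$
|\bar N_\gamma(b^t)-\bar N_\gamma(b_i^t)|\le\begin{cases}C|b^t-b_i^t|,&t<t_0,\\ \frac12|b^t-b_i^t|,&t\ge t_0.\end{cases} \tag{D.4}
$$

**Step 5: the effect of one observation.** Let $b=b_i^t$ and $s=b_i^{t+1}-b_i^t$. Since $\bar G_i(b)s=-\gamma\nabla\bar\ell_i(b)$,

$$
\bar N_\gamma(b)-b_i^{t+1}=-\bar G(b)^{-1}\Big[\gamma(\nabla\bar\ell-\nabla\bar\ell_i)(b)+\big(\bar G(b)-\bar G_i(b)\big)s\Big].
$$

By (D.2) and (D.3), the difference of gradients has norm at most $CW|x_i|/n$. For the other term, write

$$
\bar G(b)s=\bar\mu_2\widehat\Sigma_Ss+\bar\mu_4\langle\widehat\Sigma_Sb,s\rangle\widehat\Sigma_Sb .
$$

All factors here are bounded by $C$. Deletion changes each $\bar\mu_j$ by at most $CW/n$. By (D.3), it changes the vectors $\widehat\Sigma_Sb$ and $\widehat\Sigma_Ss$ by at most $2L|x_i|1_{i\in S}/m$. Therefore

$$
|\bar N_\gamma(b_i^t)-b_i^{t+1}|\le C\pi_i,\qquad\pi_i=\frac{W(1+|x_i|)}n+1_{i\in S}\frac{L|x_i|}m .
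$$

Both trajectories start at zero, and $t_0$ is a constant. Combining the last bound with (D.4) gives $\sup_t|b^t-b_i^t|\le C\pi_i$.

**Step 6: the clipping is inactive.** By (D.1) and (D.2),

$$
|\langle x_i,b^t-b_i^t\rangle|\le C\pi_i|x_i|\le C\big(\omega_++L\sqrt{p/m}\big)\le(L-L_0)/2 .
$$

The last inequality holds for $\tau\le c$, because $L-L_0=(1-1/\kappa)L$ and $L$ is bounded below by a positive constant. With (D.3), we obtain $|\langle x_i,b^t\rangle|\le L$ for all $i$ and $t$.

At such points, the clipped and original updates agree. By induction, $\beta^t=b^t$ for all $t$. The limit also has all its predictors in $[-L,L]$, so it is stationary for $\ell$. It is the unique MLE, because $\phi''>0$ and the covariates span $\mathbb R^p$. Lemma C.3 for the clipped problem now gives the theorem. ∎

## E Proofs of the lower bounds

Take $R=2r$ throughout.

*Proof of Theorem 4.4(i).* We may assume that $p$ exceeds a constant, since the claim is otherwise vacuous. By (4.1) and Lemmas B.1, B.2 and C.2, outside probability $C/p$ the following hold. The Hessian and the scalar averages are within $C\sqrt\alpha$ of their means on $\mathcal B_R$. Moreover, $|\beta_*-\beta_0|\le C\sqrt\alpha$, and $A=\widehat\Sigma_S-I$ satisfies $\|A\|\le C\sqrt{p/m}\le1/2$.

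Let $F=H(\beta_0)-G(\beta_0)$. Then, in spectral norm,

$$
\widehat G(\beta_*)-\nabla^2\ell(\beta_*)=\mu_2(\beta_0)A-F+V+O(\sqrt\alpha),
$$

where $V=\mu_4(\beta_0)(\widehat\Sigma_S\beta_0\beta_0^T\widehat\Sigma_S-\beta_0\beta_0^T)$ has rank at most two and norm at most $C\sqrt{p/m}$. The norm $D$ of the left side therefore satisfies

$$
|D-\Delta(\beta_0)|\le C\sqrt{p/m},\qquad D\ge\frac{\|\mu_2(\beta_0)A-F\|_F}{\sqrt p}-\frac C{\sqrt m}-C\sqrt\alpha . \tag{E.1}
$$

We show that $F$ cannot cancel the sampling error. Let $U=F/\|F\|_F$, with $U=0$ if $F=0$. Projecting orthogonally to $U$ gives

$$
\|\mu_2(\beta_0)A-F\|_F^2\ge\lambda^2\big(\|A\|_F^2-\langle A,U\rangle^2\big).
$$

For any symmetric $M$, diagonalization and Minkowski's inequality give $\operatorname{Var}(x^TMx)\le Cp\|M\|_F^2$. Thus $\mathbb E\langle A,U\rangle^2\le Cp/m$, and $\langle A,U\rangle^2\le p^2/(64m)$ outside probability $C/p$.

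With $Y_i=x_ix_i^T-I$ and indices ranging over $S$,

$$
m^2\|A\|_F^2=\sum_i\|Y_i\|_F^2+\sum_{i\ne j}\langle Y_i,Y_j\rangle .
$$

Since $\|Y_i\|_F^2\ge(|x_i|^2-1)^2$, Jensen's inequality bounds the first sum below by $m(\operatorname{tr}\widehat\Sigma_S-1)^2\ge mp^2/16$. The second sum is centered, with variance at most

$$
2m^2\,\mathbb E\langle Y_1,Y_2\rangle^2\le Cm^2p\,\mathbb E\|Y_1\|_F^2\le Cm^2p^3 .
$$

Hence $\|A\|_F^2\ge p^2/(32m)$ outside probability $C/p$.

For large $p$ and $n\ge Cm$, the second part of (E.1) now gives $D\ge c\sqrt{p/m}$. With the first part, this yields $D\asymp\Delta(\beta_0)+\sqrt{p/m}$. Apply Lemma C.1(ii). ∎

*Proof of Theorem 4.4(ii).* All assertions below hold with probability tending to one. Here $H=G$ and $\hat\mu_2=\hat\mu_4$.

Let $i$ be the index maximizing $z_i=\langle x_i,\beta_0\rangle$. Then $z_i=(1+o(1))r\sqrt{2\log n}$, and $y_i\ge e^{z_i}/2$ by Chebyshev's inequality. Let $x_i^\perp$ be the component of $x_i$ orthogonal to $\beta_0$. It is standard Gaussian in that subspace, independently of $i$, $z_i$ and the other observations. Consequently,

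$$
p/2\le|x_i|^2\le C(p+\log n)\le Cp\log(e/\alpha).
$$

Let $\ell_i$ be $\ell$ with its $i$th term deleted. Apply Lemma B.1 and (A.2) to $f(z)=e^{\min\{z,L\}}\le e^z$, now with $L=R\sqrt{2\log(e/\alpha)}$. For this level, $W\alpha\log^3(e/\alpha)\le C\sqrt\alpha$. Hence, on $\mathcal B_R$,

$$
\nabla^2\ell\succeq\nabla^2\ell_i\succeq P_nxx^Tf(\langle x,\beta\rangle)-\frac Wnx_ix_i^T\succeq H-C\sqrt\alpha\,I . \tag{E.2}
$$

By Lemma B.2, the gradients of $\ell$ and $\ell_i$ at $\beta_0$ are both $O(\sqrt\alpha)$. By Lemma C.2, these functions have minimizers $\beta_*$ and $\beta_*'$ within $C\sqrt\alpha$ of $\beta_0$.

Conditionally on $\beta_*'$, the variable $\langle x_i^\perp,\beta_*'\rangle$ is a centered Gaussian of bounded variance. Thus $\langle x_i,\beta_*'\rangle\ge(1-C\sqrt\alpha-o(1))z_i$. Convexity of $\ell_i$ gives

$$
0\le\big\langle\nabla\ell_i(\beta_*)-\nabla\ell_i(\beta_*'),\,\beta_*-\beta_*'\big\rangle=\frac1n\big(y_i-e^{\langle x_i,\beta_*\rangle}\big)\langle x_i,\beta_*-\beta_*'\rangle .
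$$

For $n\ge Cp$, it follows that

$$
\langle x_i,\beta_*\rangle\ge\min\{\log y_i,\ \langle x_i,\beta_*'\rangle\}\ge(1-\eta)r\sqrt{2\log n}.
$$

Put $v=x_i/|x_i|$. Adding the $i$th term back to (E.2) gives

$$
v^T\nabla^2\ell(\beta_*)v\ge v^TH(\beta_*)v-C\sqrt\alpha+\omega_-/2 . \tag{E.3}
$$

It remains to bound $\widehat G(\beta_*)$ from above. Since $\ell(\beta_*)\le\ell(\beta_0)$,

$$
\hat\mu_2(\beta_*)\le\hat\mu_2(\beta_0)+\langle P_n(yx),\beta_*-\beta_0\rangle\le\mu_2(\beta_*)+C\sqrt\alpha .
$$

The second inequality uses Chebyshev's inequality for $\hat\mu_2(\beta_0)$ and Lemma B.2 for $yx-\mathbb E[yx]$. Together with (4.1), this gives

$$
0\prec\widehat G(\beta_*)\preceq H(\beta_*)+C\sqrt{p/m}\,I .
$$

By (E.3) and (A.1), the largest eigenvalue of $\widehat G(\beta_*)^{-1}\nabla^2\ell(\beta_*)$ is at least

$$
\frac{v^T\nabla^2\ell(\beta_*)v}{v^T\widehat G(\beta_*)v}\ge1+c\,\omega_--C\sqrt{p/m}.
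$$

Subtracting one gives the bound on $\rho_*$. ∎
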